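\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,tikz}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\ci}{\perp\!\!\!\perp}
\newcommand{\Pa}{\textnormal{Pa}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}

\title{When Does the Global Markov Property\\ Characterize a Mixture of DAGs?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distribution that obeys the global Markov property of a directed acyclic graph (DAG) factorizes according to that DAG. We determine when the same holds for a mixture of DAGs over finite variables with sufficiently many states. We proceed in two steps. First, we show that a mixture imposes no inequality constraints on positive distributions if and only if its sub-DAGs can be arranged along the branches of a \textit{mixture forest}. We then show that conditional independence characterizes the mixture if and only if the forest has one branch, in which case the model is that of a single DAG. Forests with several branches give models, including feedback loops, that are defined by equations alone but are not DAG models. By a theorem of Evans, a single DAG with hidden variables never behaves this way. Both criteria can be checked in polynomial time. Our bound on the number of states is sharp, and both questions become coNP-hard for binary variables.
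\end{abstract}

\noindent\textbf{Keywords:} Causality, Mixture of DAGs, Global Markov Property, Inequality Constraints

\section{The Problem}

A distribution factorizes according to a DAG if and only if it satisfies the conditional independence (CI) relations given by d-separation \citep{Lauritzen90}. The ``if'' half tells us that CI relations exhaust the testable content of a DAG. \citet{Strobl19a,Strobl19b} proposed to describe feedback and non-stationarity by a \textit{mixture of DAGs}. A hidden time variable $T$ selects a DAG and the mechanisms of the children of $T$, while every other variable keeps one mechanism throughout. The global Markov property sought by \citet{Strobl19b} is the ``only if'' half for this model. We ask about the other half. For which mixtures does the global Markov property imply the factorization? When it does not, can further equations repair it?

Two examples show what can happen. Let $u$ and $v$ be independent stationary variables. Suppose that $u\to s$ at some time points and $v\to s$ at the others. This is Figure 3(a) of \citet{Strobl19b}, the graph that motivated the m-collider. Its only CI relation is $u\ci v$, but it also forces
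\begin{equation}\label{eq_add}
f(x_s|x_u,x_v)=h_1(x_s,x_u)+h_2(x_s,x_v).
\end{equation}
The Markov property therefore does not imply the factorization. Equation \eqref{eq_add} repairs it, because every conditional distribution of this form is a mixture of one that ignores $v$ and one that ignores $u$ \citep{Pfeffer01}.

Now give $s$ a third stationary parent $w$ that is present at all times. The rule ``copy $u$ if $x_w=1$ and copy $v$ if $x_w=0$'' is still additive in $u$ and $v$. No mixture produces it, since $T$ would have to depend on $w$. As we will see, this rule satisfies every equation of the model, and only an inequality excludes it.

Earlier work on mixtures of DAGs concerns the forward direction. \citet{Saeed20} gave counter-examples to the criteria of \citet{Strobl19a,Strobl19b}, together with a sound and complete criterion for reading off CI relations. \citet{Strobl23} extended soundness to several mixture variables, and \citet{Varici24} studied the pairs that no set separates. Completeness in this sense means that no CI relation is missed. It does not say that the CI relations imply the factorization.

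The closest results on the converse treat one fixed DAG with hidden variables. Such a DAG can impose inequalities, including those of \citet{Clauser69} and \citet{Pearl95}. \citet{Henson14} gave a sufficient graphical condition for their absence, whose necessity \citet{Khanna24} investigated on small graphs. \citet{Evans23} proved that the model has no inequality constraints only if it equals the model of a DAG without hidden variables. Inequalities for mixtures of causal orders also appear in physics \citep{Branciard16}.

We classify all mixtures of DAGs with one mixture variable into three types: those characterized by CI relations, those that need further equations, and those that need inequalities (Theorems \ref{thm_eq} and \ref{thm_markov}). The middle type is the one that Evans's theorem rules out for a fixed DAG. We also characterize the first type for several mixture variables with disjoint sets of children (Theorem \ref{thm_multi}).

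\section{Preliminaries}

\subsection{Mother Graph and Factorization}

Each variable $v\in\bm X$ takes values in $\cX_v=\{0,\dots,n_v-1\}$ with $n_v\ge2$. We write $x_A\in\cX_A$ for a configuration of a set $A$. Let $S$ denote the children of $T$ and $U=\bm X\setminus S$ the \textit{stationary} variables. A \textit{mother graph} $\cM$ is a list of \textit{sub-DAGs} $\cG_1,\dots,\cG_q$ over $\bm X$; we leave the edges out of $T$ implicit. Each $u\in U$ has the same parent set $\Pa(u)$ in all sub-DAGs. The parent set $\Pa_k(s)$ of $s\in S$ may vary with $k$. The union of the sub-DAGs may contain cycles.

A probability mass function $f$ \textit{factorizes} according to $\cM$ if
\begin{equation}\label{eq_fac}
f(x)=\prod_{u\in U}f_u(x_u|x_{\Pa(u)})\ \sum_t \pi(t)\prod_{s\in S}f_{s,t}(x_s|x_{\Pa_{k(t)}(s)})
\end{equation}
for some conditional distributions $f_u,f_{s,t}$, some distribution $\pi$ on any number of time points, and some assignment $k(t)$ of sub-DAGs to time points. A sub-DAG may be used at many time points or at none. The \textit{model} is the set of all such $f$.

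We say that \textit{the Markov property suffices} for $\cM$ if every positive $f$ that satisfies all CI relations valid throughout the model factorizes. This is the strongest possible global Markov property, so our negative results apply to every sound separation criterion. We say that \textit{equations suffice} if every positive $f$ that satisfies all polynomial equations valid throughout the model factorizes. CI relations are polynomial equations, so the first property implies the second.

We call the state spaces \textit{large} if $n_u>|S|$ for every $u\in U$.

\subsection{Reduction to a Polytope}

A \textit{kernel} is a non-negative array $Q(x_S|x_U)$ that sums to one over $x_S$. Fix $k$, and make each $s\in S$ a deterministic function of $x_{\Pa_k(s)}$. Recursive substitution gives a map $g:\cX_U\to\cX_S$, which we call a \textit{strategy} of $\cG_k$. Write $\delta_g(x_S|x_U)=1[x_S=g(x_U)]$. Let $K$ be the convex hull of the kernels $\delta_g$ over all strategies of all sub-DAGs. Let $L$ be the affine hull of $K$, and let $L_+$ be the set of non-negative members of $L$.

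Every conditional distribution is a convex combination of deterministic ones. Hence $f$ factorizes if and only if $f=Q\prod_u f_u$ with $Q\in K$. Allowing a continuous $T$ would add nothing, because $K$ is a polytope. For positive $f$, define
\[
Q_f(x_S|x_U)=f(x)\Big/\prod_{u\in U}f(x_u|x_{\Pa(u)}).
\]
This is the analogue of the c-factor of \citet{Tian02}.

\begin{lemma}\label{lem_poly}
A positive $f$ factorizes if and only if $Q_f\in K$. It satisfies all polynomial equations of the model if and only if $Q_f\in L$. Equations suffice if and only if $K=L_+$.
\end{lemma}
\begin{proof}
Fix conditional distributions $f_u$ and let $f=Q\prod_u f_u$. If $Q=\delta_g$ for a strategy $g$, this is a factorization according to a DAG. Thus $\sum_xf(x)=1$ and $f(x_u,x_{\Pa(u)})=f_u(x_u|x_{\Pa(u)})f(x_{\Pa(u)})$. These identities are affine in $Q$, so they hold for all $Q\in L$. In particular, $Q_f=Q$ whenever $Q\in L$ and $f$ is positive. This proves the first claim.

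With the $f_u$ fixed, a polynomial equation of the model is a polynomial equation in $Q$. It holds on the convex set $K$ and therefore on $L$. Conversely, take an affine equation satisfied by $L$, substitute $Q_f$, clear denominators and multiply by $\prod_xf(x)$. The result is a polynomial equation of the model, and for positive $f$ it is equivalent to the original equation for $Q_f$. This proves the second claim.

Every positive $Q\in L$ equals $Q_f$ for some positive $f$, by taking the $f_u$ uniform. So equations suffice if and only if $K$ contains all positive members of $L$. Since $K$ is closed and contains the uniform kernel, this means $K=L_+$.
\end{proof}

\section{New Definitions}

We first record which stationary variables can affect which children of $T$.

\begin{definition}
A \textit{pattern} is a set $F\subseteq U\times S$. We write $F(s)=\{u:(u,s)\in F\}$, and $F(R)=\bigcup_{s\in R}F(s)$ for $R\subseteq S$. Each sub-DAG $\cG_k$ has two patterns:
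\begin{enumerate}
\item the \textit{edge pattern} $E_k$ contains $(u,s)$ if $u\to s$ in $\cG_k$;
\item the \textit{reach pattern} $F_k$ contains $(u,s)$ if $\cG_k$ has a path $u\to\cdots\to s$ whose vertices after $u$ all lie in $S$.
\end{enumerate}
We set $\cE_\cM=\{E_1,\dots,E_q\}$ and $\cF_\cM=\{F_1,\dots,F_q\}$.
\end{definition}

\noindent For non-empty families of patterns, write $\cF\preceq\cF'$ if every member of $\cF$ is contained in a member of $\cF'$. Two families are \textit{equivalent} if this holds in both directions. Clearly $\cE_\cM\preceq\cF_\cM$.

\begin{definition}\label{def_forest}
A \textit{mixture forest} (m-forest) is a rooted forest whose nodes carry labels $(s,A)$, with $s\in S$ and $\emptyset\ne A\subseteq U$, such that:
\begin{enumerate}
\item the set of a node is contained in the set of its parent;
\item distinct roots have disjoint sets, and so do distinct siblings;
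\item no variable $s$ occurs twice on a path from a root to a leaf.
\end{enumerate}
Each path from a root to a leaf defines a pattern, the union of $A\times\{s\}$ over its labels. We call this pattern a \textit{branch}. The empty forest has the empty pattern as its only branch.
\end{definition}

\begin{definition}
The mother graph $\cM$ \textit{admits} an m-forest with set of branches $\cB$ if $\cF_\cM\preceq\cB\preceq\cE_\cM$.
\end{definition}

\noindent In words, the reach pattern of each sub-DAG fits inside one branch, and each branch is drawn with direct edges in some sub-DAG. Figure \ref{fig_forest} shows three m-forests.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[semithick]
\node (a1) at (0,0) {$(s_2,\{u,v\})$};
\node (a2) at (0,-1.2) {$(s_1,\{u\})$};
\draw (a1)--(a2);
\node at (0,-2) {(a)};
\draw[dotted] (1.6,0.4)--(1.6,-1.6);
\node at (2.9,0) {$(s,\{u\})$};
\node at (4.7,0) {$(s,\{v\})$};
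\node at (3.8,-2) {(b)};
\draw[dotted] (6,0.4)--(6,-1.6);
\node (c1) at (8.5,0) {$(s_3,\{u,v\})$};
\node (c2) at (7.4,-1.2) {$(s_1,\{u\})$};
\node (c3) at (9.6,-1.2) {$(s_2,\{v\})$};
\draw (c1)--(c2); \draw (c1)--(c3);
\node at (8.5,-2) {(c)};
\end{tikzpicture}
\caption{The m-forest in (a) has one branch. Those in (b) and (c) have two. Forest (b) corresponds to Equation \eqref{eq_add}.}\label{fig_forest}
\end{figure}

We next attach a polytope and an affine space to any non-empty family $\cF$ of patterns. A map $g:\cX_U\to\cX_S$ \textit{obeys} $F$ if each coordinate $g_s$ depends only on $x_{F(s)}$. Let $K(\cF)$ be the convex hull of the $\delta_g$ for which $g$ obeys some member of $\cF$. Let $L(\cF)$ be the set of real arrays $Q$ that sum to one over $x_S$ and whose margins can be written as
\begin{equation}\label{eq_margin}
Q(x_R|x_U)=\sum_{F\in\cF}h_{R,F}(x_R,x_{F(R)})\qquad\text{for every }R\subseteq S,
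\end{equation}
with real functions $h_{R,F}$. Let $L_+(\cF)$ be its non-negative part. Then $K(\cF)\subseteq L_+(\cF)$, and both sets are monotone under $\preceq$. We call $\cF$ \textit{tight} if $K(\cF)=L_+(\cF)$.

The next lemma identifies $L$. Its proof adapts the cancellation argument that \citet{Evans18} used for a single DAG.

\begin{lemma}\label{lem_hull}
We have $K(\cE_\cM)\subseteq K\subseteq K(\cF_\cM)$ and $L=L(\cF_\cM)$.
\end{lemma}
\begin{proof}
A map that obeys $E_k$ is a strategy of $\cG_k$, and a strategy of $\cG_k$ obeys $F_k$. This gives the two inclusions, as well as $L\subseteq L(\cF_\cM)$.

For the reverse inclusion, regard each $\cX_v$ as a cyclic group. By \eqref{eq_margin}, a member of $L(\cF_\cM)$ differs from the uniform kernel by a complex linear combination of characters
\[
\psi(x)=\prod_{v\in A\cup R}\psi_v(x_v),
\]
where each $\psi_v$ is non-trivial, $\emptyset\neq R\subseteq S$, and $A\subseteq F_k(R)$ for some $k$. It is enough to show that each such $\psi$ is a direction of the complex affine hull of $K$.

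Let $\bar R$ consist of $R$ and all vertices of $S$ with a directed path to $R$ inside $S$ in $\cG_k$. For each $v\in A\cup(\bar R\setminus R)$, choose a child $c(v)\in\bar R$ in $\cG_k$. For each $v\in\bar R\setminus R$, also choose a non-trivial character $\psi_v$. For $s\in\bar R$, put
\[
\phi_s=\psi_s(x_s)\prod_{v\in A:\,c(v)=s}\psi_v(x_v)\prod_{v\in\bar R\setminus R:\,c(v)=s}\psi_v(x_v)^{-1}.
\]
Then $\prod_{s\in\bar R}\phi_s=\psi$. Each $(1+\phi_s)/n_s$ depends only on $x_s$ and $x_{\Pa_k(s)}$, and it sums to one over $x_s$. It is therefore a complex affine combination of conditional distributions of $s$ given $\Pa_k(s)$. Hence $|\cX_S|^{-1}\prod_{s\in D}(1+\phi_s)$ lies in the complex affine hull of $K$ for every $D\subseteq\bar R$. The sum of these arrays with coefficients $(-1)^{|\bar R\setminus D|}$ is $\psi/|\cX_S|$, and the coefficients sum to zero.
\end{proof}

Large state spaces enter our proofs only through the following lemma.

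\begin{lemma}\label{lem_probe}
Suppose that the state spaces are large. For every pattern $F$ there is a map $g$ obeying $F$ such that:
\begin{enumerate}
\item if $\delta_g\in K(\cF)$, then $F$ is contained in a member of $\cF$;
\item if $\delta_g\in K$, then $F\subseteq E_k$ for some $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Number the members of $S$ by $i(s)\in\{1,\dots,|S|\}$. Let $g_s(x_U)=1$ if $x_u=i(s)$ for some $u\in F(s)$, and let $g_s(x_U)=0$ otherwise. Take $(u,s)\in F$, start from $x_U=0$ and change $x_u$ to $i(s)$. The only other variable that changes is $s$. So every pattern that $g$ obeys contains $(u,s)$. Moreover, if $g$ is a strategy of $\cG_k$, then some parent of $s$ must have changed, and thus $u\to s$ in $\cG_k$. Both claims follow because $\delta_g$ is not a convex combination of other kernels.
\end{proof}

\section{Main Results}

\subsection{When Equations Suffice}

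\begin{theorem}\label{thm_eq}
If $\cM$ admits an m-forest, then equations suffice for $\cM$. In that case, a positive $f$ factorizes if and only if $Q_f$ is a kernel satisfying \eqref{eq_margin} for the branches of the forest. Conversely, if the state spaces are large and equations suffice, then $\cM$ admits an m-forest.
\end{theorem}
\begin{proof}
We prove two statements about families of patterns and then return to $\cM$.

\medskip\noindent\textbf{Part 1: the set $\cB$ of branches of an m-forest is tight.}
We use induction on the number of nodes, for all $S$ at once. Let $Q\in L_+(\cB)$. If the forest is empty, then $Q$ does not depend on $x_U$, so it is a mixture of constant maps. Otherwise there are two cases.
\begin{enumerate}
\item There is a single root $(s,A)$. Then $Q$ depends on $x_U$ only through $x_A$. Delete the root, and let $\cB'$ be the branches of the remaining forest, viewed as patterns for $S\setminus s$. The margin $Q'$ of $Q$ on $S\setminus s$ lies in $L_+(\cB')$. By induction, $Q'=\sum_i\lambda_i\delta_{g_i}$ is a convex combination in which each $g_i$ obeys a member of $\cB'$. In particular, $g_i$ depends only on $x_A$. Write $Q=Q'\kappa$ for a conditional distribution $\kappa(x_s|x_{S\setminus s},x_A)$. Then
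\[
Q=\sum_i\lambda_i\,\delta_{g_i}(x_{S\setminus s}|x_A)\,\kappa(x_s|g_i(x_A),x_A).
\]
The last factor is a mixture of deterministic functions of $x_A$. Hence $Q\in K(\cB)$.

\item There are $m\ge2$ trees, with disjoint root sets $A_1,\dots,A_m$ and sets of branches $\cB_1,\dots,\cB_m$. Equation \eqref{eq_margin} with $R=S$ gives $Q=\sum_i h_i(x_S,x_{A_i})$. Put
\[
Q_i=h_i-\min_{x_{A_i}}h_i\quad(i\ge1),\qquad Q_0=\sum_i\min_{x_{A_i}}h_i .
\]
Disjointness gives $Q_0=\min_{x_U}Q$, so $Q=Q_0+\dots+Q_m$ with all terms non-negative. The totals $\lambda_i=\sum_{x_S}Q_i$ depend on disjoint sets of variables and add up to one. They are therefore constants. We discard the terms with $\lambda_i=0$, which vanish.

The kernel $Q_0/\lambda_0$ is a mixture of constant maps. For $i\ge1$, set all stationary variables outside $A_i$ to zero in $Q$. The result lies in $L(\cB_i)$, because the terms of \eqref{eq_margin} from the other trees become functions of $x_R$ alone. It differs from $Q_i$ by a function of $x_S$ alone. Hence $Q_i/\lambda_i\in L_+(\cB_i)$, which equals $K(\cB_i)$ by induction. Thus $Q\in K(\cB)$.
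\end{enumerate}

\noindent\textbf{Part 2: for large state spaces, every tight family $\cF$ is equivalent to the set of branches of an m-forest.}
Let $I=\bigcup_{F\in\cF}F(S)$. We use induction on $|S|+|I|$. If $I=\emptyset$, take the empty forest. Otherwise there are again two cases.
\begin{enumerate}
\item The set $I$ splits into disjoint non-empty sets $I_1,I_2$ such that each $F(S)$ lies in one of them. Let $\cF_i=\{F\in\cF:F(S)\subseteq I_i\}$. Any $Q\in L_+(\cF_1)$ lies in $K(\cF)$ and does not depend on $x_{I_2}$. Set $x_{I_2}=0$ in a convex decomposition of $Q$. The maps that obey a member of $\cF_2$ become constant, so $Q\in K(\cF_1)$. Thus $\cF_1$ is tight, and likewise $\cF_2$. Place the two forests given by induction side by side.

\item There is no such split. For $\varphi:\cX_U\to\{0,1\}$, let $P_\varphi(\cdot|x_U)$ be uniform on
\[
\Big\{x_S\in\{0,1\}^S:\ \sum_s x_s\equiv\varphi(x_U)\pmod 2\Big\}.
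\]
These are the parity boxes of \citet{Popescu94} and \citet{Barrett05}. The margins of $P_\varphi$ on proper subsets of $S$ do not depend on $x_U$, and $P_\varphi=(1-\varphi)P_0+\varphi P_1$. So $P_\varphi\in L_+(\cF)$ whenever $\varphi$ is a sum of real functions of the vectors $x_{F(S)}$, $F\in\cF$. By tightness, such a $P_\varphi$ lies in $K(\cF)$. Any map $g$ with positive weight in its decomposition obeys a member of $\cF$ and satisfies
\begin{equation}\label{eq_parity}
\sum_s g_s(x_U)\equiv\varphi(x_U)\pmod 2\qquad\text{for all }x_U.
\end{equation}
Write $y_u=1[x_u=1]$ and $y_A=\prod_{u\in A}y_u$. We proceed in four steps.
\begin{enumerate}
\item \textit{Some $F\in\cF$ has $F(S)=I$.} Choose $F$ with $A=F(S)$ maximal under inclusion, and suppose that $A\ne I$. Since $I$ does not split, some $A'=F'(S)$ meets $A$ in a variable $w$ and is not contained in $A$. The function
\[
\varphi=y_A+(1-y_w)\,y_{A'\setminus w}
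\]
takes values in $\{0,1\}$ and has the required form. It equals $y_{A\setminus w}$ when $y_w=1$, and it equals the different function $y_{A'\setminus w}$ when $y_w=0$. So it depends on every variable in $A\cup A'$. By \eqref{eq_parity}, some $F''\in\cF$ has $F''(S)\supseteq A\cup A'$. This contradicts maximality.

\item \textit{Some $F^*\in\cF$ and $s^*\in S$ have $F^*(s^*)=I$.} By (a), we may take $\varphi=y_I$. Sum \eqref{eq_parity} over $x_I\in\{0,1\}^I$. The right side contributes one. Each $g_s$ that ignores a variable of $I$ contributes an even number. So some $g_{s^*}$ depends on all of $I$.

\item \textit{The family $\cF$ is equivalent to $\{F^+:F\in\cF\}$, where $F^+=F\cup(I\times\{s^*\})$.} We have $F^+(R)=F(R)$ if $s^*\notin R$, and $F^+(R)=I=F^*(R)$ if $s^*\in R$. So every $g$ that obeys $F^+$ has $\delta_g\in L_+(\cF)=K(\cF)$. By Lemma \ref{lem_probe}, $F^+$ is contained in a member of $\cF$.

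\item \textit{The family $\cF'$ of restrictions to $U\times(S\setminus s^*)$ is tight.} If $Q'\in L_+(\cF')$, then $Q'\cdot1[x_{s^*}=0]$ lies in $L_+(\cF)=K(\cF)$. Summing out $x_{s^*}$ gives $Q'\in K(\cF')$.
\end{enumerate}
Take the forest for $\cF'$ given by induction, and attach its roots below a new root $(s^*,I)$. The result is an m-forest. Its set of branches is equivalent to $\cF$ by (c).
\end{enumerate}

\noindent\textbf{Part 3: the mother graph.}
If $\cF_\cM\preceq\cB\preceq\cE_\cM$, then Lemma \ref{lem_hull} and Part 1 give
\begin{equation}\label{eq_sandwich}
K(\cB)\subseteq K\subseteq L_+\subseteq L_+(\cB)=K(\cB).
\end{equation}
The first two claims follow from Lemma \ref{lem_poly}.

Conversely, suppose that $K=L_+$ and the state spaces are large. Lemma \ref{lem_hull} gives $K=K(\cF_\cM)=L_+(\cF_\cM)$. By Part 2, $\cF_\cM$ is equivalent to the set $\cB$ of branches of an m-forest. Every $g$ that obeys some $F_k$ has $\delta_g\in K$, so Lemma \ref{lem_probe} gives $\cF_\cM\preceq\cE_\cM$. Hence $\cF_\cM\preceq\cB\preceq\cE_\cM$.
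\end{proof}

\subsection{When the Markov Property Suffices}

\begin{theorem}\label{thm_markov}
For large state spaces, the following are equivalent:
\begin{enumerate}
\item[(i)] the Markov property suffices for $\cM$;
\item[(ii)] the model of $\cM$ equals the model of a single DAG over $\bm X$;
\item[(iii)] $\cM$ admits an m-forest with one branch. That is, some sub-DAG $\cG_k$ has sets $E_k(s)$, $s\in S$, that are totally ordered by inclusion, and $F_l\subseteq E_k$ for all $l$.
\end{enumerate}
For arbitrary state spaces, (iii) implies (ii), (ii) implies (i), and (i) fails whenever $\cM$ admits an m-forest with several branches.
\end{theorem}
\begin{proof}
Assume (iii), and let $B\subseteq E_k$ be the branch. Order $S$ so that $B(s_1)\subseteq\dots\subseteq B(s_m)$. Define a graph $\mathbb H$ in which each $u\in U$ has parents $\Pa(u)$ and each $s_i$ has parents $B(s_i)\cup\{s_1,\dots,s_{i-1}\}$.

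The graph $\mathbb H$ is acyclic. Indeed, a directed cycle would have to meet $U$. Each maximal stretch $u\to s_i\to\dots\to s_j$ of the cycle through $S$ has $i\le j$, so $u\in B(s_j)$. Replacing each stretch by the edge $u\to s_j$ would give a closed directed walk in $\cG_k$.

If $Q\in L_+(\{B\})$, then its margin on $s_1,\dots,s_i$ depends on $x_U$ only through $x_{B(s_i)}$. The chain rule then gives
\[
Q=\prod_i\kappa_i(x_{s_i}|x_{s_1},\dots,x_{s_{i-1}},x_{B(s_i)})
\]
for conditional distributions $\kappa_i$. Conversely, consider such a product and a set $R$ with last element $s_i$. The margin on $R$ depends on $x_U$ only through $x_{B(s_i)}=x_{B(R)}$, so the product lies in $L_+(\{B\})$. By \eqref{eq_sandwich}, the model of $\cM$ is the model of $\mathbb H$. This proves (ii). Statement (ii) implies (i) by \citet{Lauritzen90}.

If (i) holds for large state spaces, then $\cM$ admits an m-forest by Theorem \ref{thm_eq}. It remains to show that (i) fails if the forest has several branches. Such a forest has two roots or two siblings, with labels $(s,A)$ and $(s',A')$, where possibly $s=s'$. Choose $u\in A$ and $v\in A'$. Each of the edges $u\to s$ and $v\to s'$ occurs in some sub-DAG.

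No branch $B$ has both $u$ and $v$ in $B(\{s,s'\})$. Otherwise, since the sets on a branch are nested, some node with variable $s$ or $s'$ would contain both $u$ and $v$. Incomparable nodes have disjoint sets, so that node would be a proper ancestor of both chosen nodes. This violates the third condition of Definition \ref{def_forest}.

Let $W=\{u,v,s,s'\}$ and $\varepsilon=1/4$, and put $z_w=1[x_w=0]-1[x_w=1]$. Consider the positive distributions
\begin{equation}\label{eq_two}
f\ \propto\ 1+\varepsilon\prod_{w\in W}z_w,\qquad\qquad f'\ \propto\ 1+\varepsilon(z_uz_s+z_vz_{s'}).
\end{equation}
We make three observations.
\begin{enumerate}
\item \textit{$f$ does not factorize.} Under $f$, the variables outside $W$ are uniform and independent of all others, and every margin that omits a member of $W$ is uniform. Acyclicity gives $s\notin\Pa(u)$ and $s'\notin\Pa(v)$. So every stationary variable is uniform given its parents, and $Q_f\propto f$. The margin of $Q_f$ on $\{s,s'\}$ has a non-zero mixed difference in $x_u$ and $x_v$. Every term of \eqref{eq_margin} for $R=\{s,s'\}$ omits one of these two variables, so $Q_f\notin L(\cB)$.

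\item \textit{$f'$ factorizes.} Use two equally likely time points. At the first, $s$ has mechanism $(1+2\varepsilon z_uz_s)/n_s$. At the second, $s'$ has mechanism $(1+2\varepsilon z_vz_{s'})/n_{s'}$. All other mechanisms are uniform.

\item \textit{$f$ satisfies every CI relation that $f'$ satisfies.} Suppose that $Y_1\ci Y_2|Y_3$ fails under $f$. Then $W\subseteq Y_1\cup Y_2\cup Y_3$, and there are $a\in Y_1\cap W$ and $b\in Y_2\cap W$. Suppose that the relation holds under $f'$. The variables outside $W$ are independent of $W$ under $f'$, so weak union gives $a\ci b|W\setminus\{a,b\}$. Set the other members of $W$ to zero and restrict $x_a,x_b$ to $\{0,1\}$. Up to exchanging $a$ and $b$, the resulting $2\times2$ table of $f'$ is proportional to one of
\[
1+\varepsilon(z_a+z_b),\qquad 1+\varepsilon(z_az_b+1),\qquad 1+\varepsilon z_b(z_a+1).
\]
Their determinants are $-4\varepsilon^2$, $4\varepsilon(1+\varepsilon)$ and $4\varepsilon$. None is zero, a contradiction.
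\end{enumerate}
Thus $f$ satisfies every CI relation of the model but does not factorize.
\end{proof}

\subsection{Checking the Criteria}

\begin{proposition}\label{prop_small}
For large state spaces, we can decide in polynomial time whether equations suffice and whether the Markov property suffices. Theorems \ref{thm_eq} and \ref{thm_markov} fail for every $|S|\ge2$ if $n_u>|S|$ is weakened to $n_u\ge|S|$. For binary variables, both decision problems are coNP-hard.
\end{proposition}
\begin{proof}
First check that $\cF_\cM\preceq\cE_\cM$. Then apply the following recursion to $\cF_\cM$, keeping only the maximal patterns at each stage. Accept if $I=\emptyset$. If $I$ splits, recurse on both parts. Otherwise, find $s$ with $F(s)=I$ for all maximal $F$, delete $s$ and recurse; reject if there is no such $s$. An accepting run builds an m-forest. By Part 2 of the proof of Theorem \ref{thm_eq}, each step preserves tightness and a tight family is never rejected. The recursion has depth at most $|\bm X|$ and at most $q$ leaves. Condition (iii) of Theorem \ref{thm_markov} can be checked directly.

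For the second claim, let $U=\{u\}$ and $S=\{s_1,\dots,s_m\}$ with $n_u=m\ge2$. Let $\cG_j$ have the edges $u\to s_i\to s_j$ for all $i\ne j$. Every reach pattern is $U\times S$ and no edge pattern is, so $\cM$ admits no m-forest. Now take any map $g$, and consider the partitions of $\cX_u$ induced by $(g_{s_1},\dots,g_{s_j})$ for $j=0,\dots,m$. They can be strictly refined at most $m-1$ times. So some $g_{s_j}$ is a function of the earlier coordinates, and $g$ is a strategy of $\cG_j$. Hence every distribution factorizes.

For the third claim, we reduce from the tautology problem for formulas in disjunctive normal form. Take such a formula in variables $s_1,\dots,s_m$, with at least one term and no contradictory term. Let $U=\{u\}$ and $S=\{s_0,\dots,s_m\}$. One sub-DAG has the edges $u\to s_i$ for all $i\ge1$. Each term contributes another sub-DAG. It has a directed path from $u$ through the unnegated variables of the term to $s_0$, and an edge $u\to s_i$ for each $i\ge1$ that does not occur in the term.

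Let $R$ be the set of non-constant coordinates of a map $g$. Since all variables are binary, $g$ is a strategy of a sub-DAG exactly when every member of $R$ has a parent in $R\cup\{u\}$. The first sub-DAG covers exactly the sets $R$ that omit $s_0$. If $s_0\in R$, then the sub-DAG of a term covers $R$ exactly when the indicator of $R\setminus s_0$ satisfies the term. So $K$ contains all kernels if and only if the formula is a tautology. On the other hand, $L$ always contains all kernels by Lemma \ref{lem_hull}, because $u$ reaches each $s_i$ in some sub-DAG. Both properties therefore hold for a tautology, and both fail otherwise.
\end{proof}

\subsection{Several Mixture Variables}

\citet{Strobl23} allows independent mixture variables $T_1,\dots,T_d$. Suppose that their sets of children $S_1,\dots,S_d$ are disjoint. We may assume that these sets partition $\bm X$, by giving each stationary variable a private mixture variable that does not alter its parents. The value of $T_j$ selects the parents and mechanisms of $S_j$, and every combination of selections is acyclic.

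Let $\cM_j$ be the mother graph with $S=S_j$ that retains only the edges into $S_j$. Let $K_j$ be its polytope and $L_j$ the affine hull of $K_j$. The model consists of the products $\prod_jQ_j$ with $Q_j\in K_j$.

\begin{theorem}\label{thm_multi}
Suppose that every variable has more than $\max_j|S_j|$ states. The following are equivalent: (i) the Markov property suffices; (ii) the model is that of a single DAG; (iii) every $\cM_j$ admits an m-forest with one branch.
\end{theorem}
\begin{proof}
Under (iii), define the parents of each $S_j$ as in the construction of $\mathbb H$. No directed cycle lies within one $S_j$. Shortening the stretches of any other cycle through each $S_j$ as before would give a closed directed walk in one combination of selections. So the graph is a DAG, and the product description of each $K_j$ gives (ii). As before, (ii) implies (i).

Assume (i). Let $Q_1$ be a positive kernel for $S_1$, let $Q_j$ be uniform for $j\ge2$, and put $f=\prod_jQ_j$. Consider the condition
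\begin{equation}\label{eq_star}
\sum_xf(x)\,Q_j'(x)/Q_j(x)=1\qquad\text{for all $j$ and all }Q'_j\in K_j .
\end{equation}
It is automatic for $j=1$. Suppose that it holds and that $f=\prod_jQ_j'$ with $Q'_j\in K_j$. By Jensen's inequality, each $\mathbb E_f\log(Q'_j/Q_j)$ is at most zero. These numbers sum to zero, so equality holds for each $j$, and $Q_1=Q_1'\in K_1$.

First take a positive $Q_1\in L_1$. For $j\ge2$, condition \eqref{eq_star} is affine in $Q_1$ and holds on $K_1$ by acyclicity, so it holds here. Also, $f$ satisfies all polynomial equations of the model, as in Lemma \ref{lem_poly}. By (i), $f$ factorizes, and hence $Q_1\in K_1$. By Lemma \ref{lem_poly} and Theorem \ref{thm_eq}, $\cM_1$ admits an m-forest. By symmetry, so does every $\cM_j$.

Suppose that the forest of $\cM_1$ has several branches, and take $f$ from \eqref{eq_two}. Its kernel $Q_1\propto f$ lies outside $K_1$. The distribution $f'$ is still in the model, so $f$ satisfies all CI relations of the model and factorizes by (i). We reach a contradiction once we verify \eqref{eq_star}.

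For $j\ge2$, this condition says that $\sum_xQ_j'(x)\prod_{w\in W}z_w=0$. Let $R=W\cap S_j\subseteq\{u,v\}$. By \eqref{eq_margin}, the sum vanishes unless some branch $B$ for $\cM_j$ has $s,s'\in B(R)$. The sets on a branch are nested, so then $u$ or $v$ has both $s$ and $s'$ as parents under some value of $T_j$. Combined with $u\to s$ or $v\to s'$ under a suitable value of $T_1$, this gives a directed cycle. So the sum vanishes, as required. The same argument applies to every $\cM_j$.
\end{proof}

\section{Examples}

The four mother graphs drawn by \citet{Strobl19b} already display all three types. Figure numbers in this list refer to that paper.
\begin{enumerate}
\item Figure 2 admits the forest with the single node $(X_j,\{X_i,X_k\})$, and Figure 3(b) admits the single node $(X_j,\{X_k\})$. The Markov property suffices in both cases, and both models equal that of $X_i\to X_j\leftarrow X_k$.
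\item Figure 3(a) admits the forest with roots $(X_j,\{X_i\})$ and $(X_j,\{X_k\})$. Equations suffice, but the Markov property does not.
\item In Figure 4, the pattern $\{(X_i,X_l),(X_k,X_j)\}$ is maximal and its sets are not nested, so there is no m-forest. For binary variables, every strategy satisfies the inequality of \citet{Clauser69}:
\[
\sum_{a,b\in\{0,1\}}Q(X_l+X_j\equiv ab \bmod 2\mid X_i=a,X_k=b,X_m=0)\le3.
\]
The parity box with $\varphi=x_ix_k$ lies in $L_+$ and attains $4$.
\end{enumerate}

We next consider the feedback loop $s_1\to u_1\to s_2\to\dots\to s_m\to u_m\to s_1$, where the $u_i$ are stationary. We unravel it into $m$ sub-DAGs, the $j$th of which omits the loop's edge into $s_j$. For $m=2$, the roots $(s_2,\{u_1\})$ and $(s_1,\{u_2\})$ form an admitted m-forest. A positive $f$ therefore arises from this loop if and only if
\[
Q_f=\frac{f(x_{s_1},x_{u_1},x_{s_2},x_{u_2})}{f(x_{u_1}|x_{s_1})\,f(x_{u_2}|x_{s_2})}
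\]
is a kernel that is additive in $x_{u_1}$ and $x_{u_2}$ and whose margin on each $s_i$ ignores $x_{u_i}$. This cyclic model needs no inequalities, yet by Theorem \ref{thm_markov} it is not the model of any DAG. For $m\ge3$, every edge pattern is maximal and contains two disjoint non-empty sets $E_k(s)$. There is then no m-forest, and for large state spaces the loop imposes inequalities.

Mixing can create inequalities. In the second example of Section 1, $s$ has parents $\{u,w\}$ or $\{v,w\}$, and each sub-DAG alone satisfies Theorem \ref{thm_markov}(iii). Writing $p_{abc}=Q(x_s=1|x_u=a,x_w=b,x_v=c)$, every strategy satisfies
\[
(p_{110}-p_{010})+(p_{001}-p_{000})\le1,
\]
because one of the two differences is zero. The copying rule lies in $L_+$ and attains $2$. With few states, mixing can also remove inequalities. Each of $u\to s_1\to s_2$ and $u\to s_2\to s_1$ imposes the instrumental inequality of \citet{Pearl95}. For binary $u$, their mixture contains every distribution, by the proof of Proposition \ref{prop_small}.

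Finally, Theorem \ref{thm_eq} needs positivity, as does the Hammersley--Clifford theorem \citep{Moussouris74}. Add a stationary edge $u\to v$ to the first example of Section 1. Let the variables be binary, and let $(x_u,x_v,x_s)$ be uniform on $(0,0,0)$, $(0,1,1)$ and $(1,1,0)$. This distribution equals $Qf_uf_v$ for the array $Q\in L$ with $Q(1|x_u,x_v)=x_v-x_u$, so it satisfies every polynomial equation of the model. Any factorization would agree with $Q$ at the three observed values of $(x_u,x_v)$. Equation \eqref{eq_add} would then force the value $-1$ at $(1,0)$, which is impossible.

\section{Conclusion}

For finite variables with enough states, the global Markov property characterizes a mixture of DAGs exactly when the mother graph admits an m-forest with one branch. With several branches, the additive equations \eqref{eq_margin} complete the description for positive distributions. Without an m-forest, no system of equations does, and a complete test of the mixture must use inequalities. We have not treated continuous variables, or several mixture variables with overlapping children. The latter case contains the classification problem of \citet{Henson14} for DAGs with arbitrary hidden variables.

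\end{document}
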